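# Beyond residual tree automata: $c$ atoms cost $3^{c/3\pm o(c)}$ states in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Kasprzik learns the canonical residual automaton of a regular tree language from membership queries and a positive sample, and asks whether the átomata of Brzozowski and Tamm [2] extend to trees. The átomaton of a string language with $c$ atoms has at most $c$ states, whereas the canonical residual automaton can have $2^{c-o(c)}$.

We determine the best exponential rate for trees. Over any ranked alphabet, every regular tree language with $c$ atoms has a canonical non-deterministic automaton with at most $3^{c/3+o(c)}$ states. For a fixed alphabet, an automaton within this bound can be learned in polynomial time from membership queries and a representative sample. The base $3^{1/3}\approx1.442$ is optimal: over a fixed alphabet of five symbols and maximal rank 25, there are languages with at most $c$ atoms that require $3^{c/3-o(c)}$ states. Over another fixed alphabet, the same construction shows that complementing an unambiguous tree automaton with $n$ states can require $3^{n/3-o(n)}$ states, which is impossible for strings.

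## 1 Introduction

Many algorithms in Grammatical Inference collect their data in an *observation table* [3]. For tree languages the rows of such a table are labeled by trees and the columns by contexts. The distinct rows of the complete table are the states of the minimal deterministic automaton. Residual automata, introduced for strings in [4] and for trees in [5], keep only the rows that are not composed of others and can be exponentially smaller. Bollig et al. [6] infer them for strings from membership and equivalence queries. The algorithm RESI [1] infers them for trees from membership queries and a positive sample.

The distinct columns of the complete table correspond to the *atoms* of the language. For strings they are the states of another canonical automaton, the *átomaton* [2]. The conclusion of [1] asks whether this notion and its learnability carry over to trees. We study the quantitative form of that question: how many states does a tree language with $c$ atoms need?

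The closest earlier work concerns subclasses. Automata built directly from columns exist for path-closed languages (see [7]) and for the languages of top-down residual automata [5], but neither class contains all regular tree languages. In general the minimal deterministic automaton has at most $2^c$ states, and we know of no earlier bound with a smaller base. The output of RESI does not give one, since it can have $\binom{c}{\lfloor c/2\rfloor}$ states (Example 1).

We show that the optimal base is $3^{1/3}$.

- Over any ranked alphabet, $3^{c/3+o(c)}$ states suffice (Theorem 1).
- For a fixed alphabet, a polynomial-time learner achieves this bound from membership queries and a representative sample (Theorem 2). In terms of $c$, this improves the worst-case output size of RESI exponentially.
- Over a fixed alphabet of maximal rank 25, $3^{c/3-o(c)}$ states can be necessary (Theorem 3). This applies to all non-deterministic tree automata, and hence to every attempt to define átomata as such automata.

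The last construction also separates trees from strings with respect to complementation. An unambiguous string automaton with $n$ states can be complemented with $\sqrt{n+1}\cdot2^{n/2}$ states [8]. Over a fixed alphabet of maximal rank 69, a tree automaton of this kind can require $3^{n/3-o(n)}$ (Corollary 1).

Several ideas come from elsewhere. Lemma 3 is a quantitative version of the weight-shifting argument of Motzkin and Straus [9], as applied to hypergraphs by Frankl and Rödl [10]. The constant $3^{1/3}$ arises from the same optimization as in the Moon–Moser bound [11]. The lower bound borrows three devices from query complexity: intersecting sets made incompatible by pointers [12], certificates that conflict in several places [13], and cheat sheets [14]. See [15, 16] for the later development of the unambiguous formulas of [12]. We use no theorem from [9–16].

Section 2 fixes the notation. Section 3 defines the small automaton, bounds its size and shows how to learn it. Section 4 proves the lower bound, and Section 5 concludes.

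## 2 Preliminaries

### 2.1 Tree automata and residual languages

We follow the notation of [1]; see [17] for background. The sets of trees and contexts over a finite ranked alphabet $\Sigma$ are $\mathbb T_\Sigma$ and $\mathbb C_\Sigma$. Substituting $t$ for the leaf $\Box$ of a context $e$ gives $e[\![t]\!]$.

A *finite-state tree automaton* (FTA) $\langle\Sigma,Q,F,\delta\rangle$ has transitions $\langle f,q_1\cdots q_n\rangle\mapsto q$ and may be non-deterministic. We write $\delta^*(t)$ for the set of states that $t$ can reach and $\mathcal L_q$ for the set of trees that can reach $q$. An FTA is *unambiguous* if no tree has two accepting runs.

The *residual language* of a tree $t$ with respect to $L\subseteq\mathbb T_\Sigma$ is $t^{-1}L=\{e\mid e[\![t]\!]\in L\}$. The language $L$ is regular iff the number $I_L$ of its residual languages is finite. In that case its minimal total deterministic automaton $\mathcal A_L$ has $I_L$ states. A residual language is *prime* if it is not the union of those properly contained in it. The prime residual languages are the states of the canonical residual automaton $\mathcal R_L$ [5].

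A finite set $X_+\subseteq L$ is *representative* if parsing it uses every transition of $\mathcal A_L$ that occurs in some accepting run. We write $n_+$ for its total number of nodes. For a representative sample, $I_L\le n_++1$.

### 2.2 Atoms and zero sets

**Definition 1.** An *atom* of $L$ is a non-empty intersection in which every residual language of $L$ occurs either complemented or uncomplemented. The *zero set* of a context $e$ is $Z_e:=\{t\mid e[\![t]\!]\notin L\}$. We put $\mathcal Z:=\{Z_e\mid e\in\mathbb C_\Sigma\}$.

Two contexts lie in the same atom iff they have the same zero set. Hence the number of atoms is $c:=|\mathcal Z|$, and $I_L\le2^c$.

*Example 1.* Let $c\ge2$, and let $\Sigma$ consist of a leaf and two unary symbols. The leaf has the value $\{1,\dots,\lfloor c/2\rfloor\}$, and the unary symbols act on values as two generators of the symmetric group on $\{1,\dots,c\}$. Let $L$ contain the trees whose value contains 1.

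Every context tests whether one particular number belongs to the value, so there are $c$ atoms. The $\binom c{\lfloor c/2\rfloor}$ residual languages are non-empty and pairwise incomparable. All of them are therefore states of $\mathcal R_L$.

**Definition 2.** The *profile* of a set $A$ of trees is $\pi(A):=\{Z\in\mathcal Z\mid Z\cap A\ne\emptyset\}$. A *pattern* is a tree or context in which leaves may also be labeled by non-empty sets of trees. Its *instances* are obtained by replacing each such leaf, independently, by an element of its label. We also write $f(A_1,\dots,A_n)$ for the set of instances of that pattern.

**Lemma 1.** *Let $\pi(A)\subseteq\pi(A')$. If a tree pattern has an instance outside $L$, it still has one after a leaf labeled $A$ is relabeled $A'$. In particular, $\pi(f(A_1,\dots,A_n))$ depends only on $f$ and the profiles $\pi(A_i)$, and it is monotone in these profiles.*

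*Proof.* Write the instance as $e[\![t]\!]$, where $t\in A$ replaces the leaf in question. Then $Z_e\in\pi(A)\subseteq\pi(A')$, so $e[\![t']\!]\notin L$ for some $t'\in A'$. For the second claim, apply this to the patterns $e[\![f(A_1,\dots,A_n)]\!]$, one argument at a time. ■

## 3 Small automata for languages with few atoms

### 3.1 The automaton $\mathcal N_L$

Fix a regular language $L$ with $c\ge4$ atoms; for smaller $c$ we use $\mathcal A_L$. Put
$$\eta:=1/\lceil\log_2c\rceil,\qquad\theta:=\lceil\log_2c\rceil^2 .$$
Then $c(1-\eta)^\theta\le c\exp(-\lceil\log_2c\rceil)<1$.

**Definition 3.** A non-empty family $\mathcal F$ of subsets of $\mathcal Z$ is *dense* if it carries a probability distribution with the following property: any two elements of $\bigcup\mathcal F$, equal or not, lie together in a random member with probability at least $\eta$.

**Definition 4.** Let $\mathcal G$ be the smallest class of sets of trees that is closed under these rules:

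- **(G1)** If $f\in\Sigma_n$, $n\ge0$, and $A_1,\dots,A_n\in\mathcal G$, then $f(A_1,\dots,A_n)\in\mathcal G$.
- **(G2)** If $A_1,\dots,A_n\in\mathcal G$ and $\{\pi(A_1),\dots,\pi(A_n)\}$ is dense, then $A_1\cup\dots\cup A_n\in\mathcal G$.

For a context pattern $E$ whose set labels belong to $\mathcal G$, let $U_E$ be the union of the sets $Z_e$ over all instances $e$ of $E$. Let $\mathcal U$ be the family of all these sets $U_E$. For $U\in\mathcal U$, let $\mathrm{Max}(U)$ consist of the inclusion-maximal members of $\{\pi(A)\mid A\in\mathcal G,\ A\cap U=\emptyset\}$.

Intuitively, $U_E$ contains the trees that are unsafe to insert into $E$. The automaton replaces each subtree it has read by a largest safe member of $\mathcal G$. Since $U_E$ is a union of zero sets, the profile of a set determines whether it is disjoint from $U_E$.

Let $Q:=\bigcup_{U\in\mathcal U}\mathrm{Max}(U)$, and for each $q\in Q$ choose $A_q\in\mathcal G$ with profile $q$. We define $\mathcal N_L=\langle\Sigma,Q,F,\delta\rangle$ by

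- $F:=\{q\in Q\mid Z_\Box\notin q\}$, and
- $\delta:=\{\langle f,q_1\cdots q_n\rangle\mapsto q\mid\pi(f(A_{q_1},\dots,A_{q_n}))\subseteq q\}$.

By Lemma 1 the choice of the sets $A_q$ is irrelevant, so $\mathcal N_L$ is determined by $L$.

**Theorem 1.** *$\mathcal N_L$ recognizes $L$ and has at most $3^{c/3+o(c)}$ states. The term $o(c)$ depends neither on $L$ nor on $\Sigma$.*

### 3.2 Proofs for $\mathcal N_L$

We first prove correctness, then bound each $\mathrm{Max}(U)$, and finally show that $\mathcal U$ has only $2^{o(c)}$ members.

**Lemma 2.** *$\mathcal N_L$ recognizes $L$.*

*Proof.* By induction on $t$ and Lemma 1, $q\in\delta^*(t)$ implies $\pi(\{t\})\subseteq q$. If $q\in F$, then $t\notin Z_\Box$, that is, $t\in L$.

Conversely, let $t\in L$. We build a run from the leaves upwards. Whenever a subtree receives a state $q$, we replace it by a leaf labeled $A_q$. We maintain the invariant that all instances of the current pattern belong to $L$.

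As long as a symbol of $\Sigma$ remains, the pattern has the form $E[\![f(A_{q_1},\dots,A_{q_n})]\!]$ with $n\ge0$. The set $f(A_{q_1},\dots,A_{q_n})$ belongs to $\mathcal G$ and is disjoint from $U_E$. Its profile is therefore contained in some $q\in\mathrm{Max}(U_E)$. The transition $\langle f,q_1\cdots q_n\rangle\mapsto q$ exists, and $A_q\cap U_E=\emptyset$ preserves the invariant. In the end the pattern is a single leaf $A_q$ with $A_q\subseteq L$, so $q\in F$. ■

**Lemma 3.** *For every $U\in\mathcal U$ we have $|\mathrm{Max}(U)|\le3^{c/3}(1-\eta)^{-c}$.*

*Proof.* Suppose otherwise. For a weighting $w:\mathcal Z\to\{0,1,2,\dots\}$ of total weight $c$, put
$$P(w):=\sum_{q\in\mathrm{Max}(U)}\ \prod_{Z\in q}w(Z).$$
Choose $w$ to maximize $P(w)(1-\eta)^{|W|}$, where $W$ is the support of $w$. Comparison with the constant weighting 1 gives $P(w)>3^{c/3}$. Each summand is at most $3^{c/3}$, because $n\le3^{n/3}$ for all integers $n\ge0$. Hence the family $\mathcal F:=\{q\in\mathrm{Max}(U)\mid q\subseteq W\}$ has at least two members. They are incomparable, so $|W|\ge2$.

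Draw $q\in\mathcal F$ with probability proportional to its summand. Suppose that distinct $Z,Z'\in W$ lie together in $q$ with probability less than $\eta$. The summands that do not involve both of them add up to
$$C_0+C_1w(Z)+C_2w(Z')>(1-\eta)P(w),$$
where $C_0,C_1,C_2$ do not depend on $w(Z)$ or $w(Z')$. Assume $C_1\ge C_2$, and move the weight of $Z'$ to $Z$. The new weighting $w'$ satisfies $P(w')>(1-\eta)P(w)$, and its support is smaller by one. This contradicts the choice of $w$.

Thus every pair in $W$, and hence every single element, is contained in $q$ with probability at least $\eta$. So $\mathcal F$ is dense. By (G2), $\bigcup_{q\in\mathcal F}A_q$ belongs to $\mathcal G$. This set is disjoint from $U$, and its profile properly contains the members of $\mathcal F$, contrary to their maximality. ■

**Definition 5.** A set $A$ of trees is *linked* if any two zero sets that meet $A$ have a common element in $A$. A set $U$ of trees is *coherent* if any two elements of $U$, equal or not, lie in a common zero set contained in $U$.

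**Lemma 4.** *All members of $\mathcal G$ are linked, and all members of $\mathcal U$ are coherent.*

*Proof.* We begin with an observation. Let $A_1,\dots,A_n$ be linked, and let $p,p'$ be trees with holes numbered $1,\dots,n$, each occurring once. Suppose that $p[\bar t\,]\notin L$ and $p'[\bar t']\notin L$ for tuples $\bar t,\bar t'\in A_1\times\dots\times A_n$. Then one tuple serves for both.

Indeed, the trees that can replace $t_i$ while keeping $p[\bar t\,]$ outside $L$ form a zero set that meets $A_i$. The same holds for $t'_i$ and $p'$. We may therefore replace $t_i$ and $t_i'$ by a common element of $A_i$, and we do so for $i=1,\dots,n$ in turn.

Applying the observation to $p=e[\![f(\Box,\dots,\Box)]\!]$ and $p'=e'[\![f(\Box,\dots,\Box)]\!]$ shows that (G1) preserves linkedness. So does (G2), because two zero sets that meet the union both meet a single $A_i$.

Finally, let $t,t'\in U_E$. Apply the observation to $E[\![t]\!]$ and $E[\![t']\!]$, with the set-labeled leaves as holes. We obtain an instance $e$ of $E$ with $t,t'\in Z_e\subseteq U_E$. ■

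**Lemma 5.** *Every $U\in\mathcal U\setminus\mathcal Z$ is the union of at most $\theta$ members of $\mathcal U$ that are properly contained in $U$.*

*Proof.* Let the *cost* of $A\in\mathcal G$ be the least number of rule applications in a derivation tree for $A$. Choose $E$ with $U_E=U$ so that the total cost of its set-labeled leaves is minimal. Since $U\notin\mathcal Z$, there is such a leaf, say with label $A$.

Consider a cheapest derivation of $A$. If it ended with (G1), we could expand the leaf into $f(A_1,\dots,A_n)$. This would lower the cost without changing the instances. So the derivation ends with (G2), and $A=A_1\cup\dots\cup A_n$ with cheaper sets $A_i$.

Draw $\theta$ profiles independently from the distribution that witnesses density. As $c(1-\eta)^\theta<1$, some outcome covers $\pi(A)$. Hence at most $\theta$ of the sets $A_i$ have a union with profile $\pi(A)$. For each of them let $E_i$ be $E$ with the leaf relabeled $A_i$. By Lemma 1, $U$ is the union of these sets $U_{E_i}$. Each $E_i$ is cheaper than $E$, so $U_{E_i}\ne U$. ■

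The next lemma shows that coherence and this splitting property make most zero sets inside $U$ redundant. For $U\in\mathcal U$ and $B\subseteq\mathbb T_\Sigma$, define:

- $\kappa(U,B)$ is the number of zero sets that are contained in $U$ but not in $B$;
- $\tau(U,B)$ is the least number of zero sets contained in $U$ that cover $U\setminus B$.

Put $\beta_0:=1$ and $\beta_{k+1}:=\beta_k+1/(\beta_k+1)$.

**Lemma 6.** *For all $k\ge0$, $U\in\mathcal U$ and $B\subseteq\mathbb T_\Sigma$ we have $\kappa(U,B)\ge\beta_k\,\tau(U,B)-\theta^k$.*

*Proof.* By induction on $k$. The case $k=0$ follows from $\kappa\ge\tau$. Assume the claim for $k$, and abbreviate $\beta=\beta_k$, $\kappa=\kappa(U,B)$ and $\tau=\tau(U,B)$. If $\tau\le1$, the claim for $k+1$ follows from $\beta_{k+1}\le k+2\le\theta^{k+1}$. So let $\tau\ge2$.

Passing to a set $U'\in\mathcal U$ with $U\setminus B\subseteq U'\subseteq U$ neither increases $\kappa$ nor decreases $\tau$. We may therefore assume that $U$ is the only such set. Since $\tau\ge2$, $U$ is not a zero set. From the sets given by Lemma 5, choose a minimal subfamily $U_1,\dots,U_n$ that covers $U\setminus B$. Then $2\le n\le\theta$, and each $U_i$ contains a tree $x_i\notin B$ that lies in no other $U_j$.

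Put $B_i:=B\cup U_1\cup\dots\cup U_{i-1}$, $\kappa_i:=\kappa(U_i,B_i)$ and $\tau_i:=\tau(U_i,B_i)$. Then $\tau\le\sum_i\tau_i$. The families counted by the $\kappa_i$ are pairwise disjoint, and their members are also counted by $\kappa$. We find further zero sets in two ways.

First, by coherence every $x\in U\setminus(B\cup U_1)$ lies with $x_1$ in a zero set contained in $U$. Such a zero set is contained neither in $B$ nor in any $U_i$. Together with $\tau_1$ further zero sets they cover $U\setminus B$, so there are at least $\tau-\tau_1$ of them. The induction hypothesis gives
$$\kappa\ \ge\ \sum_i\kappa_i+\tau-\tau_1\ \ge\ (\beta+1)\tau-\tau_1-\theta^{k+1}.\tag{1}$$

Second, by coherence the zero sets inside $U$ that contain $x_2$ cover $U$. There are at least $\tau$ of them, and none is contained in $B$ or in $U_1$. Thus
$$\kappa\ \ge\ \kappa_1+\tau\ \ge\ \beta\tau_1+\tau-\theta^{k+1}.\tag{2}$$

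Multiplying (1) by $\beta$ and adding (2) yields
$$(\beta+1)\kappa\ge(\beta^2+\beta+1)\tau-(\beta+1)\theta^{k+1}.$$
Division by $\beta+1$ gives the claim for $k+1$. ■

*Proof of Theorem 1.* We have $(\beta_{k+1}+1)^2\ge(\beta_k+1)^2+2$, so $\beta_k\ge\sqrt{2k+4}-1\ge\sqrt k$. Take $k=\lfloor\log c/\log\theta\rfloor$, which tends to infinity with $c$. For large $c$, Lemma 6 with $B=\emptyset$ shows that every $U\in\mathcal U$ is a union of at most $2c/\sqrt k$ zero sets. Therefore
$$|\mathcal U|\le\sum_{i\le2c/\sqrt k}\binom ci=2^{o(c)}.$$
Also $(1-\eta)^{-c}=2^{o(c)}$. Lemmata 2 and 3 complete the proof. ■

### 3.3 Learning and complexity

We use the following result of Besombes and Marion [18]. For a fixed alphabet, the minimal deterministic automaton of a regular tree language can be computed from a representative sample and membership queries in time polynomial in $n_+$.

**Theorem 2.** *Fix $\Sigma$. There is a learner that, given a representative sample of a regular language $L$ with $c$ atoms and a membership oracle, runs in time polynomial in $n_+$ and returns an FTA for $L$ with at most $\min\{I_L,\,3^{c/3+o(c)}\}$ states.*

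*Proof.* Compute $\mathcal A_L$. Zero sets are unions of its state languages, so we represent a set of trees by the set of states that its elements reach.

Enumerate $\mathcal Z$ by closing $\{Z_\Box\}$ under preimages of the maps $t\mapsto f(t_1,\dots,t,\dots,t_n)$. There are polynomially many such maps on states. If the number $c'$ of zero sets found ever satisfies $3^{c'/3}\ge I_L$, or if it turns out that $c<4$, return $\mathcal A_L$. Otherwise $2^c<I_L^2$, and we can afford to inspect all subsets of $\mathcal Z$.

Compute the profiles of $\mathcal G$ by iteration to a fixed point, keeping one representative for each profile. By Lemma 1 it suffices to apply (G1) to representatives. For (G2), a set $q\subseteq\mathcal Z$ is the union of a dense family of known profiles iff the family of all known profiles contained in $q$ is dense and has union $q$. Density is a linear feasibility problem of polynomial size.

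By (G1), the instances of any tree pattern with labels in $\mathcal G$ form a member of $\mathcal G$. Hence $\mathcal U$ is the closure of $\{Z_\Box\}$ under the operations
$$U\mapsto\{t\mid f(A_1,\dots,\{t\},\dots,A_n)\cap U\ne\emptyset\}\qquad(A_i\in\mathcal G).$$
Again only the profiles of the $A_i$ matter, and $|\mathcal U|\le2^c$. Thus $\mathcal N_L$ can be computed in time polynomial in $I_L\le n_++1$. Return the smaller of $\mathcal N_L$ and $\mathcal A_L$. ■

This learner does not need the contexts witnessing primality that RESI requires in its sample. If they are present, one can run RESI as well and keep the smaller output.

## 4 A matching lower bound

**Theorem 3.** *There is a ranked alphabet with five symbols and maximal rank 25 over which, for every $m\ge1$, some regular language has at most $3m+O(m^{10/11})$ atoms and is recognized by no FTA with fewer than $3^m$ states. Hence, for all large $c$, some language over this alphabet with at most $c$ atoms requires $3^{c/3-O(c^{10/11})}$ states.*

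Every tree will have a *value* in $\mathbb Z_3^m$, and some trees will have a *token* in $\{0,1\}$. An automaton that rules out a token at some node must do one of two things further down. Either it determines a whole value, or it rules out another token and determines one more coordinate at the same place. After at most $m$ rounds it has determined a whole value in both cases.

### 4.1 The languages

Fix a constant $r\ge2$; implied constants below may depend on $r$. The alphabet consists of a leaf $a$, unary symbols $u$ and $s$, a binary symbol $f$, and a symbol $h$ of rank $2r+1$.

**Values.** Coordinates are indexed by $\mathbb Z_m$. We put $\mathrm{val}(a)=0$. The symbol $u$ adds 1 to coordinate 0, and $s$ shifts the coordinates according to $\mathrm{val}_i(s(t))=\mathrm{val}_{i+1}(t)$. The symbols $f$ and $h$ add the values of their arguments.

Every context thus acts on values as a cyclic shift followed by a translation. Every translation is realized by a context over $u$ and $s$, since $s^{m-i}(u(s^i(\Box)))$ adds 1 to coordinate $i$.

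**Keys and names.** Let $b:=\lceil(4m^2)^{1/(r-1)}\rceil$. A *digit* is an element of $\mathbb Z_{49b}$. A *quorum* is an $r$-element subset of $\{1,\dots,2r-1\}$, so any two quorums intersect. A *name* is a triple $(J,\ell,d)$ of a quorum, a label $\ell\in\{0,1\}$ and a digit. The set $\Gamma$ of names has size $O(m^{2/(r-1)})$.

A *key* consists of a quorum $J$, a label $\ell$, and digits $(d_j)_{j\in J}$ with sum 0. Its names are $\gamma_j:=(J,\ell,d_j)$ for $j\in J$. Fix a surjection from $\mathbb Z_b^{r-1}$ onto $(\mathbb Z_m\times\{1,2\})^2$. Applying it to the first $r-1$ digits of a key, taken modulo $b$, gives the *address* $(i,\alpha,i',\alpha')$ of that key.

**The frame.** A *module* is a binary tree of symbols $f$ whose leaves are holes. These holes are called *cells* and are indexed by the ordered pairs of distinct names. The *frame* is the tree with holes
$$G:=s(h(M_1,\dots,M_{2r-1},\Box,\Box)),$$
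where the $M_j$ are fixed modules. The last two holes are called *sheets*.

**Conditions on a module.** For $\gamma\in\Gamma$, let $K_\gamma$ be the set of cells that have $\gamma$ as a component. We use three kinds of conditions on the trees placed in a module.

- *Blank*: all cells have $\mathrm{val}_0=0$.
- The *cross* of $\gamma$: the cells $(\gamma,\cdot)$ have token 0, the cells $(\cdot,\gamma)$ have token 1, and all other cells have $\mathrm{val}_0=0$.
- The *spot* $(S,\alpha)$, for a set $S$ of 5 or 7 cells and $\alpha\in\{1,2\}$: the cells in $S$ have $\mathrm{val}_0=\alpha$, and all other cells have $\mathrm{val}_0=0$.

A spot is *near* $\gamma$ if $|S\setminus K_\gamma|\le1$. Since $|K_\gamma\cap K_{\gamma'}|=2$ for $\gamma\ne\gamma'$ and $|S|\ge5$, a spot is near at most one name.

**Tests.** A *test* has a label and imposes conditions on the trees placed in $G$. There are two kinds.

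- Each key, with quorum $J$, label $\ell$ and address $(i,\alpha,i',\alpha')$, defines a *cross test* with label $\ell$. It requires the cross of $\gamma_j$ in $M_j$ for $j\in J$, and requires the other modules to be blank. It also requires $\mathrm{val}_i=\alpha$ in the first sheet and $\mathrm{val}_{i'}=\alpha'$ in the second.
- A *spot test* with label $\ell$ is given by a quorum $J$ and a spot of size $5+2\ell$ in each $M_j$ with $j\in J$. It requires these spots, and requires the other modules to be blank. There is at most one key with quorum $J$, of either label, such that the spot in $M_j$ is near $\gamma_j$ for all $j\in J$. If this key exists and has address $(i,\alpha,i',\alpha')$, the test also requires $\mathrm{val}_i=0$ in the first sheet and $\mathrm{val}_{i'}=0$ in the second.

At each hole, a test prescribes a token, or one coordinate of the value, or nothing. Two tests *clash* at a hole if they prescribe different tokens there, or different values for the same coordinate.

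**Lemma 7.** *Any two distinct tests clash at two or more holes.*

*Proof.* Two distinct keys have different names $\gamma,\gamma'$ in some common module, because quorums intersect and names record the quorum and the label. Their cross tests clash at the cells $(\gamma,\gamma')$ and $(\gamma',\gamma)$.

Two distinct spot tests differ in some module. A spot and the blank condition clash at five or more cells, and so do two different spots on the same set. Spots on different sets clash on the symmetric difference, whose size is even and positive.

Finally, consider a spot test and a cross test. If their quorums differ, some module has a spot in the former and is blank in the latter. If the quorums agree and some spot is not near the corresponding name $\gamma_j$, the tests clash at two cells outside $K_{\gamma_j}$. In the remaining case they clash at both sheets. ■

**Definition 6.** By recursion on size, a tree has *token* $\ell$ if it is obtained by filling the holes of $G$ with trees that pass a test with label $\ell$. All other trees have no token. The language $L_{m,r}$ consists of the trees that do not have token 0.

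By Lemma 7, no tree has two tokens.

### 4.2 Proofs for $L_{m,r}$

**Lemma 8.** *$L_{m,r}$ has at most $3m+O(m^{10/(r-1)})$ atoms. In particular, it is regular.*

*Proof.* Call the $3m$ sets $\{t\mid\mathrm{val}_i(t)=\alpha\}$ and the two sets $\{t\mid t\text{ has token }\ell\}$ *basic*. Let $w$ be a node of $G$ labeled $f$ or $h$, and let $G_w$ be the part of $G$ rooted at $w$. Fix a label $\ell$ and trees in all holes outside $G_w$. The set of trees that produce token $\ell$ when put in the place of $G_w$ is called a *section* at $w$.

We claim that for every basic set $X$ and every context $e$, the set $\{t\mid e[\![t]\!]\in X\}$ is basic, empty, equal to $\mathbb T_\Sigma$, or a section. If $X$ prescribes a coordinate, the set is basic. Let $X$ prescribe a token. We use induction on the depth of $e$, the case $e=\Box$ being trivial. If the set is non-empty, then $e[\![t]\!]$ is a filling of $G$ for some $t$, and there are two cases.

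- The leaf $\Box$ of $e$ lies at a node of $G$ labeled $f$ or $h$. Then the set is a section.
- We have $e=e_1[\![e_2]\!]$, where $e_1$ is $G$ with all holes but one filled. By Lemma 7, at most one test is satisfied at all the filled holes. So the preimage of $X$ under $e_1$ is basic, empty, or $\mathbb T_\Sigma$. If it is basic, apply the induction hypothesis to $e_2$.

This proves the claim. Since the complement of $L_{m,r}$ is basic, it remains to count the sections.

There are at most two sections at the node labeled $h$. Let $w$ lie in $M_j$, and fix $\ell$ and the trees outside $G_w$. Call a test *live* if it has label $\ell$ and its conditions outside $G_w$ hold. The section is determined by the conditions that the live tests impose inside $G_w$. We divide the live tests into three groups.

1. *Tests whose quorum does not contain $j$.* They all require $\mathrm{val}_0=0$ throughout $G_w$. It matters only whether such a test exists.

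2. *Cross tests whose quorum contains $j$.* Each of the other $2r-2$ modules satisfies at most one cross. A live test needs $r-1$ of them to satisfy crosses that name its quorum, so at most two quorums occur. For each of these the other digits are determined, and their sum determines $d_j$. This group therefore contributes at most two crosses, for which there are $O(|\Gamma|^2)$ possibilities.

3. *Spot tests whose quorum contains $j$.* They prescribe $\mathrm{val}_0$ in every cell, so they all have the same quorum and the same spots outside $M_j$. At most one key with this quorum has names near those $r-1$ spots. If it exists and the two addressed coordinates of the sheets are not both 0, call its name $\gamma_j$ *forbidden*. The live spots in $M_j$ are exactly those of size $5+2\ell$ that agree with the cells outside $G_w$ and are not near a forbidden name. Their parts inside $G_w$ are determined by the following data:
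   - the forbidden name, if there is one;
   - the number, at most 7, of cells of $M_j$ outside $G_w$ with $\mathrm{val}_0\ne0$, and their common value of $\mathrm{val}_0$;
   - the number of these cells outside $K_{\gamma_j}$, if $\gamma_j$ is forbidden.

   This gives $O(|\Gamma|)$ possibilities, including the case that the group is empty.

Hence there are $O(|\Gamma|^3)$ sections at each of $O(|\Gamma|^2)$ nodes, and $|\Gamma|^5=O(m^{10/(r-1)})$. ■

**Lemma 9.** *Assign to each hole $g$ of $G$ a set $A_g$ of trees that contains a tree of value 0. Suppose that, for some $\ell$, no filling of $G$ from these sets has token $\ell$. Then one of the following holds.*

*(a) For one of the sheets $g$, all trees in $A_g$ have value 0.*

*(b) For some cell $g$, all trees in $A_g$ have $\mathrm{val}_0=0$, and one of the two tokens does not occur in $A_g$.*

*Proof.* Assume that both fail. Call a cell $g$ *loose* if $A_g$ contains a tree with $\mathrm{val}_0\ne0$. Both tokens are available at every cell that is not loose, and the value 0 is available at every hole. We find a test with label $\ell$ that can be passed.

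Suppose first that $r$ modules have at least 13 loose cells each. In each of them, seven cells offer the same non-zero value of $\mathrm{val}_0$, so a spot of size $5+2\ell$ can be realized. All remaining conditions of the resulting spot test ask for a coordinate to be 0, and they can be met.

Otherwise there is a quorum $J$ of modules with at most 12 loose cells each. Call a digit $d$ *spoiled* in $M_j$ if $K_{(J,\ell,d)}$ contains a loose cell of $M_j$. Each cell lies in two sets $K_\gamma$, so at most 24 digits are spoiled in each of these modules.

Since (a) fails, the sheets offer trees with $\mathrm{val}_i=\alpha\ne0$ and $\mathrm{val}_{i'}=\alpha'\ne0$, respectively. Choose $r-1$ residues modulo $b$ that give the address $(i,\alpha,i',\alpha')$. Each residue is shared by 49 digits. Pick the first $r-2$ digits unspoiled and with the chosen residues. Of the 49 candidates for the next digit, at most 24 are spoiled. At most 24 make the last digit, which is determined by the zero sum, spoiled. One candidate therefore remains.

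We obtain a key with no spoiled digit, and its cross test can be passed. In both cases some filling has token $\ell$, a contradiction. ■

**Lemma 10.** *Every FTA for $L_{m,r}$ has at least $3^m$ states.*

*Proof.* Let $v\in\mathbb Z_3^m$. We find a state $q$ such that $\mathcal L_q$ is non-empty and all its trees have value $v$. Different vectors then give different states.

Choose a tree $t_v$ of value $v$ and a context $e_v$ that subtracts $v$. Put $R_0:=e_v[\![t_v]\!]$, and let $R_{j+1}$ be $G$ with all holes filled by $R_j$. Every $R_j$ has value 0. Every test requires a non-zero coordinate at some hole, so $R_m$ has no token and belongs to $L_{m,r}$.

Fix an accepting run on $R_m$. For a node $w$ with state $q$, put $A(w):=\mathcal L_q$. This set contains the subtree at $w$. It also contains every tree obtained from that subtree by replacing the subtrees at pairwise incomparable nodes $g$ by members of $A(g)$.

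We claim that $\mathrm{val}$ vanishes on $A(w)$ for some node $w$. Suppose not. We show by induction on $j=0,\dots,m$ that there is an occurrence $w$ of $R_{m-j}$ such that

- one of the two tokens does not occur in $A(w)$, and
- the coordinates $0,\dots,j-1$ vanish on $A(w)$.

For $j=0$ take the root, where token 0 does not occur.

Given $w$ for some $j<m$, consider the nodes $g$ at the holes of the frame rooted at $w$. Replacing only the subtree at $g$ by some $t\in A(g)$ gives a member of $A(w)$ whose coordinate $i$ equals $\mathrm{val}_{i+1}(t)$. Hence the coordinates $1,\dots,j$ vanish on every $A(g)$.

Lemma 9 applies to the sets $A(g)$. Case (a) is excluded by our supposition. Case (b) gives a cell at which a token is missing and coordinate 0 vanishes as well. This completes the induction. For $j=m$ all coordinates vanish, contrary to the supposition, and the claim follows.

Take a node $w$ as in the claim, and an occurrence of $t_v$ below it. Such an occurrence exists because the argument above only uses, and only produces, nodes that are occurrences of some $R_j$. Let $q$ be the state at the chosen occurrence of $t_v$. The context between the two nodes acts bijectively on values and maps $v$ to 0. Hence every tree in $\mathcal L_q$ has value $v$. ■

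*Proof of Theorem 3.* Take $r=12$ in Lemmata 8 and 10. For a given large $c$, choose the largest $m$ for which the bound of Lemma 8 is at most $c$. Then $m\ge c/3-O(c^{10/11})$. ■

### 4.3 A consequence for unambiguous automata

**Corollary 1.** *Over a fixed alphabet with five symbols and maximal rank 69, there is for all large $n$ an unambiguous FTA with at most $n$ states such that every FTA for the complement of its language has at least $3^{n/3-o(n)}$ states.*

*Proof.* We build an automaton for the complement of $L_{m,r}$. It has the following states.

- One state is reached by every tree in exactly one way. It is used for sheets on which a test imposes no condition.
- There is a state for each of the $3m$ conditions $\mathrm{val}_i=\alpha$. Its transitions follow the definition of $\mathrm{val}$ and read one coordinate of each argument.
- There is a state for each pair of a node labeled $f$ in $G$ and a condition on its module. Its single incoming transition passes the condition on to the two children. At a cell it uses the state for the prescribed token or coordinate.
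- For each $\ell$ there is a state for the node labeled $h$, with one incoming transition for each test with label $\ell$. From it, the symbol $s$ leads to a state for token $\ell$.

The state for token 0 is the only accepting state. By induction on the tree, each state is reached exactly when the condition it stands for holds, and then by exactly one run. Uniqueness holds because values are determined by the trees and, by Lemma 7, at most one test is passed.

A module has $O(|\Gamma|^2)$ nodes and $O(|\Gamma|^{14})$ conditions. The automaton therefore has $3m+O(m^{32/(r-1)})$ states, which is $3m+o(m)$ for $r=34$. Now apply Lemma 10. ■

## 5 Conclusion

In terms of the number $c$ of atoms, the residual automata learned by RESI have worst-case size $2^{c-o(c)}$. For a fixed alphabet, a polynomial-time learner in the same setting can reduce this to $3^{c/3+o(c)}$, and no smaller base is possible over all alphabets. In particular, the linear size of átomata cannot be retained by non-deterministic automata on trees.

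The optimality is a worst-case statement. We do not claim that $\mathcal N_L$ is state-minimal for an individual language. Two questions remain open. Our lower bound uses a symbol of rank 25, and we do not know whether the base $3^{1/3}$ is already attained by binary trees. We also do not know whether the factor $3^{o(c)}$ in Theorem 1 can be replaced by a polynomial.

## References

1. Kasprzik, A.: Learning residual finite-state tree automata from membership queries and finite positive data. Technical report 11-1, University of Trier (2011)
2. Brzozowski, J., Tamm, H.: Theory of átomata. Theoretical Computer Science **539** (2014) 13–27
3. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
4. Denis, F., Lemay, A., Terlutte, A.: Residual finite state automata. Fundamenta Informaticae **51** (2002) 339–368
5. Carme, J., Gilleron, R., Lemay, A., Terlutte, A., Tommasi, M.: Residual finite tree automata. In: Proceedings of DLT 2003. Volume 2710 of LNCS, Springer (2003) 171–182
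6. Bollig, B., Habermehl, P., Kern, C., Leucker, M.: Angluin-style learning of NFA. In: Proceedings of IJCAI (2009)
7. Ganty, P., Gutiérrez, E., Valero, P.: A congruence-based perspective on finite tree automata. arXiv:2104.11453 (2021)
8. Indzhev, E., Kiefer, S.: On complementing unambiguous automata and graphs with many cliques and cocliques. arXiv:2105.07470 (2021)
9. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canadian Journal of Mathematics **17** (1965) 533–540
10. Frankl, P., Rödl, V.: Hypergraphs do not jump. Combinatorica **4** (1984) 149–159
11. Moon, J.W., Moser, L.: On cliques in graphs. Israel Journal of Mathematics **3** (1965) 23–28
12. Göös, M.: Lower bounds for clique vs. independent set. In: Proceedings of FOCS (2015)
13. Ben-David, S., Hatami, P., Tal, A.: Low-sensitivity functions from unambiguous certificates. In: Proceedings of ITCS (2017)
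14. Aaronson, S., Ben-David, S., Kothari, R.: Separations in query complexity using cheat sheets. In: Proceedings of STOC (2016)
15. Balodis, K., Ben-David, S., Göös, M., Jain, S., Kothari, R.: Unambiguous DNFs and Alon–Saks–Seymour. In: Proceedings of FOCS (2021)
16. Pabbaraju, C.: Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533 (2026)
17. Comon, H., Dauchet, M., Gilleron, R., Jacquemard, F., Lugiez, D., Tison, S., Tommasi, M.: Tree Automata Techniques and Applications. Online publication (2007)
18. Besombes, J., Marion, J.Y.: Learning tree languages from positive examples and membership queries. Theoretical Computer Science **382** (2007) 183–197
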